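# The Price of Tracking: Tight Communication Bounds for Decentralized Constrained Min-Max Learning Near the Best Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized algorithms for nonconvex-strongly-concave (NCX-SCV) min-max problems usually keep their inner iterates near the best response $y^*(x)$. The $O(1/T)$ guarantee of PRECISION (Liu, Zhang, Lu and Liu, 2023) builds this in, because its metric charges the distance to $y^*(x)$ in every round. We determine what this requirement costs. Without it, $\tilde O(\sqrt\kappa D\epsilon^{-2})$ communication rounds suffice, where $\kappa$ is the condition number and $D$ is the network diameter. We show that staying within distance $R\le\sqrt\kappa\,\epsilon$ of the best response takes $\tilde\Theta(\kappa D/(\epsilon R))$ rounds, which is $\sqrt\kappa$ times more at $R=\epsilon$. We also find the optimal trade-off between cumulative outer and inner errors. As a consequence, the best possible rate for the time-averaged metric is $\tilde\Theta((\kappa\sqrt D+\sqrt\kappa D)/T)$ when the other problem parameters are of order one. The lower bounds hold for all randomized first-order algorithms, even with exact local gradients and unlimited message sizes.

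## 1 Introduction

In decentralized min-max learning, agents on a network jointly train a model $x$ against an adversary or a vector of multipliers $y$, without a server. Fair learning, robust learning and multi-agent policy evaluation all lead to such problems. The objective is typically nonconvex in $x$ and strongly concave in $y$, and both variables may be constrained.

For this setting, Liu et al. [1] proposed PRECISION, with $O(\epsilon^{-2})$ communication complexity and $O(m\sqrt n\epsilon^{-2})$ sample complexity for $m$ agents holding $n$ samples each. Their convergence theorem asserts more than the existence of one good iterate. It bounds a time average over the points where gradients are evaluated, and the averaged metric contains the saddle-point error $\|\bar y_t-y^*(\bar x_t)\|^2$. The inner variable therefore *tracks* the best response along the whole run.

We ask how far a guarantee of this kind can be improved. When only the final output matters, the optimal dependence on the condition number is $\sqrt\kappa$ [3, 4, 5]. We show that no algorithm achieves this dependence while tracking.

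There are three obstacles to a proof. First, every instance can be solved at the $\sqrt\kappa$ rate, so a longer hard chain cannot help. The instance must be easy to solve and hard to follow. Second, the usual hard instances are quadratic in $y$, so they can be explored by arbitrarily small perturbations that incur almost no error. Third, an agent can make a distant query and return in the next round, so its error need not persist while messages travel.

With the smoothness constant and the initial errors normalized to one, our results are as follows.

- **The cost of tracking.** Reaching an $\epsilon$-stationary point while staying within $R\le\sqrt\kappa\,\epsilon$ of the best response takes $\tilde\Theta(\kappa D/(\epsilon R))$ rounds. For $\kappa\gtrsim mn$ it also takes $\Omega(\sqrt{mn}\,\kappa/(\epsilon R))$ samples (Theorem 1).
- **A trade-off between the two errors.** Along the optimal frontier, the product of the cumulative outer and inner errors is $\tilde\Theta(\kappa^2D)$ (Theorem 2).
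- **The optimal $O(1/T)$ rate.** The best constant for the time-averaged metric is $\tilde\Theta(\kappa\sqrt D+\sqrt\kappa D)$ (Theorem 3). On a ring with spectral gap $1-\lambda$, this is $\tilde\Theta(\kappa(1-\lambda)^{-1/4}+\sqrt\kappa(1-\lambda)^{-1/2})$.

Section 2 gives the model and related work. Section 3 presents the hard instance, a matching algorithm and the theorems. Section 4 concludes, and the appendices contain all proofs.

## 2 Preliminaries and related work

### 2.1 Preliminaries of Decentralized Min-Max Optimization

**1) Network Formulation.** There are $m$ agents on a connected undirected graph. They solve

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y)+h(x),\qquad F=\frac1m\sum_{i=1}^mF_i,\qquad F_i=\frac1n\sum_{j=1}^nf_{ij}.$$

The sets $\mathcal X\subseteq\mathbb R^{p_1}$ and $\mathcal Y\subseteq\mathbb R^{p_2}$ and the function $h$ are closed, convex and known to all agents. Let $\bar h$ be $h$ plus the indicator of $\mathcal X$, and define

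$$y^*(x)=\arg\max_{y\in\mathcal Y}F(x,y),\qquad J(x)=F(x,y^*(x)),\qquad Q=J+\bar h.$$

We write $\partial Q=\nabla J+\partial\bar h$. Stationarity is measured by the gradient mapping

$$G(x)=L\big(x-\mathrm{prox}_{\bar h/L}(x-\nabla J(x)/L)\big).$$

Here $L$ is the smoothness constant, $\mu$ is the strong concavity modulus, and $\kappa=L/\mu$. The numbers $\Delta$ and $\Gamma$ bound the initial objective gap and the initial squared stationarity error (see Section 3.3).

A graph is *$D$-separated* if it contains two sets $\mathcal N_0,\mathcal N_1$ of at least $m/4$ agents each, at distance at least $D\ge1$. Our round lower bounds hold on every $D$-separated graph. Our upper bounds hold on every graph of diameter at most $D$. The two parameters have the same order on paths, rings and square grids.

**Definition 1 (Algorithm).** In round $t=0,1,\dots$, agent $i$ holds iterates $x_{i,t},y_{i,t}$ and an auxiliary point $\tilde x_{i,t}$. It may evaluate any of its $f_{ij}$ and $\nabla f_{ij}$ at $(x_{i,t},y_{i,t})$ or $(\tilde x_{i,t},y_{i,t})$. Each evaluation is one incremental first-order oracle (IFO) call. It then sends arbitrary messages to its neighbors. Every choice is a measurable function of the public data, a shared random seed, and what the agent has seen.

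Iterates need not be feasible. PRECISION and PRECISION$^+$ evaluate their gradients at the local iterates, and $\tilde x_{i,t}$ plays the role of their proximal point. Let $\bar x_t=\frac1m\sum_ix_{i,t}$.

**Definition 2 (Tracking).** A run *succeeds in round $t$ with tolerance $R$* if $\|G(\bar x_t)\|\le\epsilon$ and $\|y_{i,t'}-y^*(\bar x_{t'})\|\le R$ for all $i$ and all $t'\le t$.

**2) Motivating Examples.** Tracking matters when iterates are used during training, for instance when $y$ estimates the unfairness of the current model. It also matters when the inner objective is trustworthy only near its maximizer, as discussed in [8].

### 2.2 Related Work

**1) Centralized NCX-SCV Min-Max Optimization.** Gradient descent ascent needs $O(\kappa^2\epsilon^{-2})$ gradients, and its analysis rests on tracking [2]. Accelerated proximal methods need $\tilde O(\sqrt\kappa\epsilon^{-2})$ [3, 4], which matches the lower bounds of [4, 5]. For $N$ individually smooth samples, Zhou [6] proves $\Omega(N+\min\{\kappa,\sqrt{N\kappa}\}\epsilon^{-2})$ for zero-respecting algorithms. Pan and Li [7] obtain a lower bound linear in $\kappa$ after weakening strong concavity to the Polyak–Łojasiewicz condition. We keep strong concavity.

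The work closest in spirit is by Kwon, Kwon and Lyu [8]. They study stochastic bilevel problems with an oracle that supplies an estimate of $y^*(x)$ and is reliable only near it. Their bounds concern the power of $\epsilon$ at constant condition number, and the extra hardness comes from noise. Our oracle is exact, and the hardness comes from having to find $y^*(x)$.

**2) Decentralized Min-Max Optimization.** DREAM [9] allows a constraint on $y$ and uses $\tilde O(\kappa^2(1-\lambda)^{-1/2}\epsilon^{-2})$ rounds. Xu [10] allows regularizers on both variables and needs $O(\kappa^2\epsilon^{-2})$ rounds when the inner one is smooth. We know of no earlier exact-gradient lower bound that accounts for tracking. Table 1 compares the guarantees.

*Table 1: Communication rounds for $L=\Delta=\Gamma=1$.*

| Result | Guarantee | Rounds |
|---|---|---|
| PRECISION [1] | time average, with saddle-point error | $O(\epsilon^{-2})$ for fixed $\kappa,\lambda$ |
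| DREAM [9] | stationarity of a random iterate | $\tilde O(\kappa^2(1-\lambda)^{-1/2}\epsilon^{-2})$ |
| [3, 4] run over a spanning tree | one output, no tracking | $\tilde O(\sqrt\kappa D\epsilon^{-2})$ |
| **Theorem 1** | tracking with tolerance $R$ | $\tilde\Theta(\kappa D/(\epsilon R))$ |
| **Theorem 3** | time average, with saddle-point error | $\tilde\Theta((\kappa\sqrt D+\sqrt\kappa D)\epsilon^{-2})$ |

**3) Techniques.** Our instance uses several known parts:

- Nemirovski's shifted maximum, in smoothed form [11];
- Nesterov's chain, split between two groups of agents [12, 13];
- dead zones and random rotations [14];
- random assignment of links to samples [6].

The new ingredients are a clock that releases these parts one after another, and the charging argument of Lemma 4. Our algorithm combines a slowly moving proximal center [15] with a standard accelerated method [16] run with inexact gradients [17].

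## 3 Solution Approach

### 3.1 The Hard Instance

The outer variable is a scalar that drives one public coordinate of $y$, called the *clock*. Each time the clock passes an integer, the best response gains a component in a new hidden block. Learning a block takes about $\sqrt\kappa D$ rounds. Many blocks can be learned in parallel, but only by querying with the clock ahead of blocks that are still unknown. Such queries are far from the best response.

Fix an even integer $k\ge26$, an integer $s\ge32$ and a large dimension $p$. Put $\gamma=1/(40k)$.

- *Step 1 (Clock and Blocks).* Let $u=(\xi,u^1,\dots,u^s)\in\mathbb R\times(\mathbb R^p)^s$, where $\xi$ is the clock. For each block $b$, independently draw uniformly random orthonormal vectors $e_{b,1},\dots,e_{b,2k}\in\mathbb R^p$. Write $z_{b,l}=\sqrt k\langle e_{b,l},u^b\rangle$.

- *Step 2 (Gates).* Let $\mathrm{smax}(v)=\max_\pi\{\langle\pi,v\rangle-\frac\gamma2\|\pi\|^2\}$, where $\pi$ ranges over the probability simplex. With entries numbered $0,\dots,k$, define
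$$\mathrm{gate}_b(u)=\mathrm{smax}\big(0,\ (\xi-b-z_{b,l}-3l\gamma)_{l=1}^k\big).$$

- *Step 3 (Chains).* For $k\le l<2k$, let $\mathrm{link}_{b,l}(u)=k(z_{b,l}-z_{b,l+1}-2\gamma)_+^2$. Set
$$H(u)=\tfrac12\|u\|^2+\sum_b\mathrm{gate}_b(u)+\sum_{b,l}\mathrm{link}_{b,l}(u).$$

- *Step 4 (Splitting).* Write $H$ as the average of $mn$ functions $H_{ij}$. Each contains the quadratic term and all gates. The links are divided in one of two ways.
  - *Network splitting.* Link $(b,l)$ is held by every sample of every agent in $\mathcal N_{l\bmod2}$, with weight $m/|\mathcal N_{l\bmod2}|\le4$. Put $\chi=1$.
  - *Sample splitting.* Each link is held by one independent, uniformly random sample, with weight $mn$. Put $\chi=mn$.

- *Step 5 (Scaling).* For $\kappa\ge10^5\chi$, let $k$ be the largest even integer with $114\chi k^2\le\kappa$. Then $k\ge26$ and $k=\Theta(\sqrt{\kappa/\chi})$. For $y=\delta u$, define
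$$f_{ij}(x,y)=g(x)+a\,x\,\delta\xi-\mu\delta^2H_{ij}(u).\tag{1}$$
Take $\mathcal Y=\delta\,\mathcal U$, where $\mathcal U=\{u:\|u^b\|\le2\text{ for all }b\}$. Take $h=0$ and start at $(0,0)$. The remaining parameters $a,\delta,s,g,\mathcal X$ are chosen in Appendix B.

### 3.2 A Matching Algorithm

Put $\rho=2\Gamma/\Delta$, $\omega=\sqrt{2\rho/\mu}$ and $\theta=1/(6\kappa\omega\sqrt D)$. For a center $v$, let $(\hat x(v),\hat y(v))$ be the saddle point of

$$F(x,y)+\bar h(x)+\tfrac\rho2\|x-v\|^2,\qquad y\in\mathcal Y.\tag{2}$$

The algorithm moves $v$ slowly, so that each new saddle point lies in a small known ball, and it searches only near that ball.

> **Algorithm 1** (damping $\beta\in(0,1]$, cap $\bar r\in(0,\infty]$).
>
> Set $(x_0,y_0)=(x^0,y^0)$, $r_0=0$ and $v_0=x^0+g^0/\rho$, where $g^0$ is the least-norm element of $\partial Q(x^0)$. In epoch $\tau=0,1,\dots$:
>
> 1. Set $d_\tau=\|v_\tau-x_\tau\|$ and $\beta_\tau=\min\{\beta,\bar r/(\omega d_\tau)\}$.
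> 2. Set $v_{\tau+1}=v_\tau-\beta_\tau(v_\tau-x_\tau)$ and $r_{\tau+1}=\omega\beta_\tau d_\tau+\theta r_\tau$.
> 3. Compute $(x_{\tau+1},y_{\tau+1})$ by the solver of Lemma 6, with center $v_{\tau+1}$, starting point $(x_\tau,y_\tau)$ and radius $r_{\tau+1}$.

Throughout epoch $\tau$, every agent keeps $x_{i,t}=x_\tau$. To evaluate $\nabla F$, all agents set $(\tilde x_{i,t},y_{i,t})$ to the query point for one round. They then return to $(x_\tau,y_\tau)$ and average their gradients over a breadth-first tree. Averaging takes at most $2D$ rounds, with one vector per message.

### 3.3 Theoretical Results

**Assumption 1 (Objectives).** Each $f_{ij}$ is continuously differentiable, and its gradient is $L$-Lipschitz on $\mathcal X\times\mathcal Y$. Each $F_i(x,\cdot)$ is $\mu$-strongly concave.

**Assumption 2 (Initialization).** The common starting point satisfies $y^0=y^*(x^0)$, $Q(x^0)-\inf Q\le\Delta$ and $\mathrm{dist}(0,\partial Q(x^0))^2\le\Gamma$. Here $L\Delta\le\Gamma\le\kappa L\Delta$.

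An *instance* is a problem of any dimension that satisfies both assumptions. On $\mathcal X$, the map $y^*$ is $\kappa$-Lipschitz and $\nabla J=\nabla_xF(\cdot,y^*(\cdot))$ is $(\kappa+1)L$-Lipschitz [2, Lemma 4.3]. Hence, when $\bar h=0$, the bound $\|\nabla J(x^0)\|^2=O(\kappa L\Delta)$ is automatic.

Define the outer, inner and consensus errors by

$$\mathsf O_t=\|G(\bar x_t)\|^2,\qquad \mathsf I_t=L^2\max_i\|y_{i,t}-y^*(\bar x_t)\|^2,$$

$$\mathsf C_t=L^2\max_i\big(\|x_{i,t}-\bar x_t\|^2+\|\tilde x_{i,t}-\bar x_t\|^2\big),$$

and let $\mathsf M_t=\mathsf O_t+\mathsf I_t+\mathsf C_t$. This is an algorithm-independent form of the metric of [1],

$$\mathfrak M_t=\sum_i\big(\|\tilde x_{i,t}-\bar x_t\|^2+\|x_{i,t}-\bar x_t\|^2+\|y_{i,t}-\bar y_t\|^2\big)+\|\bar y_t-y^*(\bar x_t)\|^2.$$

Indeed, $\mathsf I_t+\mathsf C_t\le2L^2\mathfrak M_t$. In [1] the first term stands in for stationarity. A general algorithm can choose $\tilde x_{i,t}$ freely, so we measure stationarity directly by $\mathsf O_t$.

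Below, $c$ and $C$ are positive universal constants and $\Lambda=\log(2\kappa D)$.

**Theorem 1 (Cost of Tracking).** *Let $\Gamma=L\Delta$, $0<\epsilon^2\le10^{-4}L\Delta$ and $0<R\le\sqrt\kappa\,\epsilon/L$.*

*(a) Let $\kappa\ge10^5$ and let the graph be $D$-separated. For every algorithm there is an instance on which the probability of succeeding with tolerance $R$ within $cD\kappa\Delta/(\epsilon R)$ rounds is at most $1/5$.*

*(b) Let $\kappa\ge10^5mn$. For every graph and algorithm there is an instance on which the probability of succeeding with tolerance $R$ within $c\sqrt{mn}\,\kappa\Delta/(\epsilon R)$ IFO calls is at most $1/5$.*

*(c) If the diameter is at most $D$, then Algorithm 1 with $\beta=1$ and $\bar r=R/14$ succeeds with tolerance $R$ within $C\Lambda^2D\kappa\Delta/(\epsilon R)$ rounds.*

**Theorem 2 (Outer–Inner Trade-off).**

*(a) Let $\kappa\ge10^5$ and let the graph be $D$-separated. If an algorithm guarantees $\sum_t\mathbb E\,\mathsf O_t\le S_O$ and $\sum_t\mathbb E\,\mathsf I_t\le S_I$ on every instance, then*

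$$(S_O+\sqrt\kappa D\Gamma)\,S_I\ \ge\ c\,\kappa^2DL\Delta\Gamma.$$

*(b) If the diameter is at most $D$, then Algorithm 1 with $\bar r=\infty$ and any $\beta\in(0,1]$ satisfies*

$$\sum_t\mathsf O_t\le C\Lambda^2\sqrt\kappa D\Gamma/\beta,\qquad\sum_t(\mathsf I_t+\mathsf C_t)\le C\Lambda^2\beta\kappa^{3/2}L\Delta.$$

**Theorem 3 (Optimal $O(1/T)$ Rate).** *Let $C^\star=\kappa\sqrt{DL\Delta\Gamma}+\sqrt\kappa D\Gamma$.*

*(a) Let $\kappa\ge10^5$ and let the graph be $D$-separated. For every algorithm and every $T\ge1$ there is an instance with*

$$\frac1T\sum_{t<T}\mathbb E\,\mathsf M_t\ \ge\ c\min\{\Gamma,\ C^\star/T\}.$$

*(b) If the diameter is at most $D$, then Algorithm 1 with $\bar r=\infty$ and $\beta=\min\{1,\sqrt{D\Gamma/(\kappa L\Delta)}\}$ satisfies $\frac1T\sum_{t<T}\mathsf M_t\le C\Lambda^2C^\star/T$ for all $T$.*

**Remark 1.** By Theorem 1, a method that always finishes in $O(\sqrt\kappa DL\Delta\epsilon^{-2})$ rounds must, on some instance, move $\Omega(\sqrt\kappa\,\epsilon/L)$ away from the best response. At $R=\epsilon/L$, part (b) exceeds the unrestricted bound of [6] by a factor $\sqrt\kappa$. In Theorem 3, $C^\star$ grows from $(\kappa\sqrt D+\sqrt\kappa D)L\Delta$ at $\Gamma=L\Delta$ to $\Theta(\kappa^{3/2}DL\Delta)$ at $\Gamma=\kappa L\Delta$.

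**Remark 2.** In the round lower bounds, all samples of an agent are identical. Variance reduction and adaptive batch sizes therefore cannot improve these bounds. Replacing the maximum in $\mathsf I_t$ by an average changes it by at most a factor $m$, so the dependence on $\kappa$ is unaffected.

**Remark 3.** Algorithm 1 evaluates gradients at $\tilde x_{i,t}$, whereas PRECISION uses only $x_{i,t}$. For $m\ge2$, this difference can be removed at a constant-factor cost. Split the agents into two nearly equal groups that take turns. One group moves its iterates to the query point. The other moves its $x$-iterates in the opposite direction, so that $\bar x_t$ is unchanged. The second group may leave $\mathcal X$, but it makes no calls there.

## 4 Conclusion

We determined, up to logarithmic factors, the communication cost of following the best response and the best constant in a PRECISION-type $O(1/T)$ guarantee. At the accuracy that metric asks for, both are at least linear in $\kappa$, although $\sqrt\kappa$ suffices for a single output.

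Two questions remain open. We have not matched the sample bound in Theorem 1(b). We also do not know whether the upper bounds can be attained when all agents must hold, and query at, one common feasible point. The lower bounds apply to that case as well.

## Appendix A: Lemmas on the Hard Instance

The function $\mathrm{smax}$ is convex. Its gradient is the maximizer $\pi$, which is $(1/\gamma)$-Lipschitz in $v$. We have $\pi_l=(v_l-\vartheta)_+/\gamma$ for some threshold $\vartheta$. Since every $\pi_{l'}\le1$,

$$v_l\le v_{l'}-\gamma\ \text{ for some }l'\quad\Longrightarrow\quad\pi_l=0.\tag{3}$$

### A.1 Smoothness and the Best-Response Path

**Lemma 1.** *Each $H_{ij}$ is $1$-strongly convex, and its gradient is $57\chi k^2$-Lipschitz on $\mathcal U$.*

*Proof.* Gates and links are convex with Lipschitz gradients. It therefore suffices to bound the Hessian almost everywhere on $\mathcal U$.

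We can write $\mathrm{gate}_b=\xi-b+\mathrm{smax}(b-\xi,(-z_{b,l}-3l\gamma)_l)$. Its Hessian form in a direction $\dot u$ is thus at most $40k\dot\xi^2+40k^2\|\dot u^b\|^2$.

On $\mathcal U$ we have $|z_{b,l}|\le2\sqrt k$. If $|b-\xi|>2\sqrt k+1$, then by (3) the weight $\pi_0$ is identically $0$ or identically $1$ nearby, and the term in $\dot\xi$ can be dropped. At most $4\sqrt k+3\le k$ blocks remain. So all gates together contribute at most $40k^2\|\dot u\|^2$.

A link contributes at most $4k(\dot z_{b,l}^2+\dot z_{b,l+1}^2)$. Hence the links of one parity contribute at most $4k^2\|\dot u\|^2$, and all links at most $8k^2\|\dot u\|^2$. Including the weights, the total constant is at most $1+40k^2+16\chi k^2$. ∎

**Lemma 2.** *Let $u^*(\zeta)$ minimize $H(u)-\zeta\xi$ over the whole space, and let $\xi^*$ be its clock. Then:*

- *$u^*(\zeta)\in\mathcal U$ and $u^*(0)=0$;*
- *$\xi^*=\zeta$ for $\zeta\le0$, and $\zeta/2\le\xi^*\le\zeta$ for $\zeta\ge0$;*
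- *if $b\le\xi^*-2$, then $z^*_{b,l}\ge0.16$ for $k\le l\le2k$.*

*Proof.* Fix a block and drop the index $b$ and the stars. The block lies in the span of its vectors $e_l$, so its squared norm is $\sum_lz_l^2/k$. Let $\pi$ be the weight vector of its gate. Put $\phi_{k-1}=k\pi_k$, $\phi_{2k}=0$, and $\phi_l=2k^2(z_l-z_{l+1}-2\gamma)_+$ for $k\le l<2k$. Stationarity reads

$$z_l=k\pi_l\quad(1\le l<k),\qquad z_l=\phi_{l-1}-\phi_l\quad(k\le l\le2k).$$

Thus $\phi_l=\sum_{l'>l}z_{l'}$ and $\sum_lz_l=k(1-\pi_0)$.

We claim that $z_k\ge\dots\ge z_{2k}\ge0$, by backward induction from $z_{2k}=\phi_{2k-1}\ge0$. If $\phi_l>0$, then $z_l>z_{l+1}$. If $\phi_l=0$, then all later coordinates vanish and $z_l=\phi_{l-1}\ge0$. This proves the claim.

For $l\ge k$ it follows that $\phi_l\le kz_k$, so $z_l-z_{l+1}\le2\gamma+z_k/(2k)$. Summing over the $k$ links gives

$$z_{2k}\ge z_k/2-0.05.\tag{4}$$

If $l\le k$ and $z_l>0$, then $\pi_l>0$. So (3) gives $z_l\le z_{l'}+3k\gamma=z_{l'}+0.075$ for all $l,l'\le k$. Some $l'\le k$ has $z_{l'}\le1$, so every $z_l\le1.075$. The squared norm of the block is then at most $1.075$, and $u^*\in\mathcal U$.

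If $\xi\ge b+2$, then entry $l'$ of the gate is at least $0.925$, so $\pi_0=0$. Then $k=\sum_lz_l\le2k(z_k+0.075)$. This gives $z_k\ge0.425$, and (4) gives $z_{2k}\ge0.16$.

If $\xi\le b$, then entries $1,\dots,k$ are at most $-3\gamma$. So $\pi_0=1$ and the block vanishes.

Finally, stationarity in the clock reads $\xi+\sum_b(1-\pi_{b,0})=\zeta$. The sum lies between $0$ and $\#\{b:b<\xi\}\le\xi_+$. This gives the remaining claims. ∎

Consider now the instance (1). Define

$$V(x)=\max_u\{ax\delta\xi-\mu\delta^2H(u)\},\qquad \zeta(x)=ax/(\mu\delta).$$

Lemma 2 gives

$$y^*(x)=\delta u^*(\zeta(x)),\qquad J=g+V,\qquad V'(x)=a\delta\,\xi^*(\zeta(x)).\tag{5}$$

The function $V$ is $(a^2/\mu)$-smooth. By rotation invariance, it does not depend on the random choices. By Lemma 1 and the choice of $k$, Assumption 1 holds whenever $0<a\le L/2$ and $g$ is $(L/2)$-smooth. We always choose $g$ independently of the random choices.

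### A.2 What the Agents Can Learn

Write $u_{i,t}=y_{i,t}/\delta$, and define

$$\xi_t^*=\xi^*(\zeta(\bar x_t)),\qquad \mathrm{err}_t=\max_i\|u_{i,t}-u^*(\zeta(\bar x_t))\|^2.$$

We compare the true run with a *truncated run* that uses the same seed. In the truncated run, agent $i$ has a counter $K=K_b(i,t)$ for each block, initially $0$. Its calls at a point with clock $\xi$ are answered after the following deletions in block $b$:

- all links $l>K$;
- all gate entries $l>K$, if $\xi\le b$;
- all gate entries $l>K+1$, if $\xi>b$.

An answer then involves only $e_{b,1},\dots,e_{b,K}$, with two exceptions in which it may also involve $e_{b,K+1}$. A *gate step* is a call with $K<k$ and $\xi>b$. A *link step* is a call to a sample that holds link $(b,K)$. An agent that makes either kind of step raises its counter by one at the end of the round. Each agent then replaces its counters by the maximum over itself and its neighbors.

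Call round $t$ *regular* if two conditions hold in all rounds $t'\le t$. The two runs have the same iterates, and $|z_{b,l}(u_{i,t'})|<\gamma$ whenever $l>K_b(i,t')$.

**Lemma 3.** *Fix $T$, and let $p$ be a sufficiently large polynomial in $s,k,m,T$. With probability at least $0.9$, every round $t<T$ is regular unless $\mathrm{err}_{t'}\ge skT$ for some $t'\le t$.*

*Proof.* Consider the truncated run, and fix the seed and the holders of the links. Counters never decrease along a path of messages. By induction on $t$, the event that agent $i$ has counters $(K_b)_b$ in round $t$ is determined by $\{e_{b,l}:l\le K_b\}$. So is everything the agent has seen on that event.

Given these vectors, each remaining $e_{b,l}$ is uniform on the unit sphere of a subspace of dimension at least $p-2k$. By Markov's inequality,

$$\Pr\big(|\langle e_{b,l},u^b_{i,t}\rangle|>\eta\|u^b_{i,t}\|\ \text{ and }\ l>K_b(i,t)\big)\le\frac1{\eta^2(p-2k)}.$$

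Take $\eta=\gamma/(2sk^{3/2}T)$. For large $p$, with probability at least $0.9$ none of these $2ksmT$ events occurs. Assume this.

While all blocks of all iterates have norm at most $skT$, every coordinate $z_{b,l}$ with $l>K$ is below $\gamma$ in absolute value. Each deleted link then vanishes near the query. Each deleted gate entry lies more than $\gamma$ below entry $0$ if $\xi\le b$, and more than $\gamma$ below entry $K+1$ if $\xi>b$. By (3), the true and truncated answers coincide.

So the runs agree up to the first round in which some block has norm above $skT$. In that round, $\mathrm{err}_t\ge(skT-2)^2\ge skT$. ∎

### A.3 Charging Progress to the Inner Error

Let $K_b(t)=\max_iK_b(i,t)$. Block $b$ is *unsolved* in round $t$ if $K_b(t)\le3k/2$. Round $t$ is *late* if $\xi_t^*\ge s+2$.

Consider a regular round and an agent with clock $\xi$. By Lemma 2, each unsolved block $b\le\xi_t^*-2$ contributes at least $\frac12(0.16-\gamma)^2\ge1/128$ to the agent's squared distance from $u^*$. Hence

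$$\mathrm{err}_t\ge(\xi-\xi_t^*)^2+\tfrac1{128}\#\{b\text{ unsolved}:b\le\xi_t^*-2\}.\tag{6}$$

At most $|\xi-\xi_t^*|+3\le(\xi-\xi_t^*)^2+4$ integers lie in $(\xi_t^*-2,\xi)$. Therefore

$$128\,\mathrm{err}_t\ge\#\{b\text{ unsolved}:b<\xi\}-4.\tag{7}$$

**Lemma 4 (Rounds).** *Use the network splitting. Let $T\le skD/64$, and suppose all rounds $t<T$ are regular. Then at least one of the following holds:*

*(i) $\sum_{t<T}\lfloor128\,\mathrm{err}_t\rfloor\ge sk/4$;*

*(ii) every late round $t<T$ has $\mathrm{err}_t\ge s/256$.*

*If $T\le kD/2$, then (ii) holds.*

*Proof.* A step on link $l+1$ needs counter $l+1$. That counter value originates from a step on link $l$, made by an agent in the other group. So the first steps on consecutive links are at least $D$ rounds apart. Consequently, if $K_b(t_0)<k$, then block $b$ is unsolved in all rounds up to $t_0+kD/2$. With $t_0=0$ and (6), this proves the last claim.

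Say that block $b$ *advances* in round $t$ if $K_b(t)<k$ and $K_b(t+1)=K_b(t)+1$. In that round some agent has clock $\xi>b$.

Divide the rounds into windows of length $kD/2$. There are at most $s/32+1\le s/16$ windows. Every block that advances in a window is unsolved throughout that window. Among these blocks, take the four with the smallest indices (or all, if there are fewer). Call their advances in this window *free*. In total there are at most $4k\cdot s/16=sk/4$ free advances.

Suppose round $t$ has $\nu\ge1$ advances that are not free, and let $b$ be the largest block making one. Some agent has $\xi>b$. At least $\nu+4$ unsolved blocks have index at most $b$. By (7), $\nu\le\lfloor128\,\mathrm{err}_t\rfloor$.

If at least $s/2$ blocks are solved in some round $t<T$, then at least $sk/2$ advances have occurred. At least $sk/4$ of them are not free, so (i) holds. Otherwise more than $s/2$ blocks are unsolved in every round, and (6) gives (ii). ∎

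**Lemma 5 (Samples).** *Use the sample splitting. With probability at least $0.9$, the following holds. If round $t$ is regular and late, and $\mathrm{err}_{t'}<1/128$ for all $t'\le t$, then at least $skmn/320$ IFO calls precede round $t$.*

*Proof.* Order the calls of the truncated run by round, then by agent, then in the order made. A call *tests* link $(b,l)$ if the caller's counter for block $b$ equals $l$ and no earlier such call was made to the holder of the link.

Until a test finds the holder, the run does not depend on who the holder is. So the holder is found within $mn/20$ tests with probability at most $1/20$. By Markov's inequality, with probability at least $0.9$ this happens for at most half of the links with $k\le l\le3k/2$.

By (6), all blocks are solved in round $t$, so the holders of all these links were found. At least $sk/4$ of the links therefore took more than $mn/20$ tests each.

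A call in round $t'$ tests at most one such link per block, and only in blocks with $k\le K_b(t')\le3k/2$. There are at most four such blocks. Indeed, when the largest of them first advanced, all of them were unsolved and below some agent's clock, so (7) bounds their number by four. The number of calls is thus at least $\frac14\cdot\frac{sk}4\cdot\frac{mn}{20}$. ∎

## Appendix B: Proof of the Lower Bounds

Each bound is proved for the random instance. Averaging then gives a fixed instance.

### B.1 Proof of Theorem 1(a) and (b)

Put $\ell=\Delta/(2\epsilon)$ and choose

$$\mathcal X=[0,\ell],\quad a=\tfrac12\sqrt{L\mu},\quad\delta=12R,\quad g(x)=-2\epsilon x-V(x),\quad s=\Big\lfloor\frac{\sqrt\kappa\Delta}{192\epsilon R}\Big\rfloor-2.$$

The hypotheses give $\sqrt\kappa\Delta/(\epsilon R)\ge10^4$. So $s\ge32$ and $s=\Theta(\sqrt\kappa\Delta/(\epsilon R))$. The function $g$ is $(L/4)$-smooth and $J(x)=-2\epsilon x$, so both assumptions hold.

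If $|G(x)|\le\epsilon$, then $x\ge\ell-\epsilon/L\ge\ell/2$. By Lemma 2, any round with $\bar x_t\ge\ell/2$ is late, because

$$\xi_t^*\ge\frac{a\ell}{4\mu\delta}=\frac{\sqrt\kappa\Delta}{192\epsilon R}\ge s+2.$$

Tracking with tolerance $R$ means $\mathrm{err}_{t'}\le1/144$.

For (a), use the network splitting and $T=\lfloor skD/64\rfloor$. Suppose the event of Lemma 3 holds and the run succeeds in a round $t<T$. Then round $t$ is regular and late. Both alternatives of Lemma 4 fail for the horizon $t+1$, a contradiction. Since $T=\Theta(D\kappa\Delta/(\epsilon R))$, this proves (a).

For (b), use the sample splitting. We may assume that the graph is complete and that agents share everything, since they can then simulate the original network. They can also skip all rounds without IFO calls, except the first round with $\bar x_t\ge\ell/2$.

A success with fewer than $skmn/320$ calls then gives a late round $t<T:=skmn$, preceded by fewer than $skmn/320$ calls, with $\mathrm{err}_{t'}\le1/144$ for all $t'\le t$. By Lemmas 3 and 5, this has probability at most $0.2$. Finally, $skmn=\Theta(\sqrt{mn}\,\kappa\Delta/(\epsilon R))$. ∎

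### B.2 Proof of Theorems 2(a) and 3(a)

Use the network splitting and fix $T$. We first show that some instance satisfies

$$\frac1{T\Gamma}\sum_{t<T}\mathbb E\,\mathsf O_t+\frac1{B_T}\sum_{t<T}\mathbb E\,\mathsf I_t\ge c_1,\qquad B_T=\begin{cases}\kappa L\Delta T,&T\le kD/2,\\ \kappa^2DL\Delta/T,&T>kD/2,\end{cases}\tag{8}$$

where $c_1>0$ is universal. Put $\sigma=\sqrt\Gamma/2$ and choose

$$\mathcal X=\mathbb R,\quad g(x)=-\sigma x,\quad a=\sigma\sqrt{\mu/\Delta},\quad s=\max\Big\{32,\Big\lceil\frac{64T}{kD}\Big\rceil\Big\},\quad\delta=\frac{\sqrt{\Delta/\mu}}{2(s+2)}.$$

We have $a\le L/2$ because $\Gamma\le\kappa L\Delta$. By (5) and Lemma 2, $J'(0)=-\sigma$ and $J'<0$ on $x\le0$. Also $J'(x)\ge-\sigma+a^2x/(2\mu)$ for $x\ge0$. The initial gap is therefore at most $\sigma^2\mu/a^2=\Delta$, and both assumptions hold.

In a round that is not late, $J'(\bar x_t)<-\sigma+a\delta(s+2)=-\sigma/2$, so $\mathsf O_t\ge\Gamma/16$. In every round,

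$$\mathsf I_t=L^2\delta^2\,\mathrm{err}_t\ge\frac{\kappa L\Delta}{5s^2}\,\mathrm{err}_t.$$

Assume the event of Lemma 3. If at least half of the rounds $t<T$ are not late, then $\sum_t\mathsf O_t\ge T\Gamma/32$. Otherwise at least half are late. Either some $\mathrm{err}_t\ge skT$ or Lemma 4 applies, and we obtain the following.

- If $T\le kD/2$, then $s=32$ and $\sum_t\mathrm{err}_t\ge sT/512$. So $\sum_t\mathsf I_t=\Omega(\kappa L\Delta T)$.
- If $T>kD/2$, then $\sum_t\mathrm{err}_t\ge\min\{sk,sT\}/512\ge sk/1024$. Here $s=\Theta(T/(kD))$, so $\sum_t\mathsf I_t=\Omega(\kappa L\Delta k/s)=\Omega(\kappa^2DL\Delta/T)$.

This proves (8).

For Theorem 2(a), take $T=\max\{kD/2+1,\lceil2S_O/(c_1\Gamma)\rceil\}$. The first term in (8) is at most $c_1/2$, so $S_I\ge c_1\kappa^2DL\Delta/(2T)$. The claim follows because $T\Gamma=O(S_O+\sqrt\kappa D\Gamma)$.

For Theorem 3(a), let $T^\star=\max\{kD/2,\lfloor\kappa\sqrt{DL\Delta/\Gamma}\rfloor\}=\Theta(C^\star/\Gamma)$. If $T\le T^\star$, then $B_T\ge T\Gamma$, and (8) gives $\sum_{t<T}\mathbb E\,\mathsf M_t\ge c_1T\Gamma$. If $T>T^\star$, apply this bound to the first $T^\star$ rounds. ∎

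## Appendix C: Proof of the Upper Bounds

Note that $\rho\ge2L$, $2\le\omega\le2\kappa$ and $\log(1/\theta)=O(\Lambda)$. Problem (2) is strongly convex-strongly concave. Its saddle point satisfies $\hat y=y^*(\hat x)$ and $\rho(v-\hat x)\in\partial Q(\hat x)$. The distance between two pairs $(x,y)$ will mean the larger of the two Euclidean distances.

### C.1 A Local Inner Solver

**Lemma 6.** *Suppose $(x',y')\in\mathrm{dom}\,\bar h\times\mathcal Y$ is within $r$ of the saddle point of (2). Then a point of this set within $\theta r$ of the saddle point can be found with $O(\sqrt\kappa\Lambda^2)$ evaluations of $\nabla F$. All evaluations are at feasible points within $6r$ of $(x',y')$.*

*Proof.* We describe a stage that halves the distance bound $r$. It uses $O(\sqrt\kappa\log2\kappa)$ queries, all within $5r$ of the saddle point. Running $\lceil\log_2(1/\theta)\rceil$ stages proves the lemma.

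For $w\in\mathcal Y$, let $x(w)$ minimize (2) at $y=w$, and let $\psi(w)$ be the minimum value. The point $x(w)$ is the fixed point of

$$x\mapsto\mathrm{prox}_{\bar h/\rho}\big(v-\nabla_xF(x,w)/\rho\big).$$

This map is $\frac12$-Lipschitz in each of $x$ and $w$, so $x(\cdot)$ is $1$-Lipschitz. The function $\psi$ is $\mu$-strongly concave with maximizer $\hat y$. By Danskin's theorem its gradient is $\nabla_yF(x(w),w)$, which is $2L$-Lipschitz.

Let $\mathcal B=\{w\in\mathcal Y:\|w-y'\|\le r\}$, which contains $\hat y$. For $w\in\mathcal B$ we have $\|x(w)-\hat x\|\le2r$ and $\|x'-x(w)\|\le3r$. Iterate the map $\lceil\log_2(576\kappa)\rceil$ times from $x'$. The iterates stay within $5r$ of $\hat x$, and the last one is within $r/(192\kappa)$ of $x(w)$. This gives $\nabla\psi(w)$ up to an error $\eta=\mu r/192$.

Now run accelerated ascent on $\mathcal B$. Start from $\bar w_0=q_0=y'$, put $\alpha_\nu=2/(\nu+2)$, and set

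$$w_\nu=(1-\alpha_\nu)\bar w_\nu+\alpha_\nu q_\nu,\qquad q_{\nu+1}=\Pi_{\mathcal B}\Big(q_\nu+\frac{g_\nu}{2L\alpha_\nu}\Big),\qquad\bar w_{\nu+1}=(1-\alpha_\nu)\bar w_\nu+\alpha_\nu q_{\nu+1}.$$

Here $g_\nu$ is the approximate gradient at $w_\nu$. Let $E_\nu=\psi(\hat y)-\psi(\bar w_\nu)\ge0$. Smoothness and concavity give

$$E_{\nu+1}\le(1-\alpha_\nu)E_\nu+\alpha_\nu\langle\nabla\psi(w_\nu),\hat y-q_{\nu+1}\rangle+L\alpha_\nu^2\|q_{\nu+1}-q_\nu\|^2.$$

Replacing $\nabla\psi(w_\nu)$ by $g_\nu$ costs at most $2\alpha_\nu\eta r$. The projection inequality then gives

$$E_{\nu+1}\le(1-\alpha_\nu)E_\nu+L\alpha_\nu^2\big(\|q_\nu-\hat y\|^2-\|q_{\nu+1}-\hat y\|^2\big)+2\alpha_\nu\eta r.$$

Divide by $\alpha_\nu^2$ and sum, using $\alpha_0=1$ and $(1-\alpha_\nu)/\alpha_\nu^2\le1/\alpha_{\nu-1}^2$. This yields $E_P\le4Lr^2/P^2+3\eta r$.

For $P=\lceil16\sqrt\kappa\rceil$ we get $\|\bar w_P-\hat y\|^2\le2E_P/\mu\le r^2/16$. The computed approximation of $x(\bar w_P)$ is within $r/4+r/192\le r/2$ of $\hat x$. Return this pair. ∎

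### C.2 One Epoch

Let $\dot v,\dot x,\dot y$ be the differences between two centers and between their saddle points. Strong monotonicity gives

$$(\rho-L)\|\dot x\|^2+\mu\|\dot y\|^2\le\rho\langle\dot v,\dot x\rangle.$$

Hence $\|\dot x\|\le2\|\dot v\|$ and $\mu\|\dot y\|^2\le\frac\rho2\|\dot v\|^2$. So the saddle point is $\omega$-Lipschitz in $v$.

The saddle point for $v_0$ is exactly $(x^0,y^0)$. By induction, each call to Lemma 6 is valid, and $(x_\tau,y_\tau)$ is within $\theta r_\tau$ of the saddle point for $v_\tau$. The one gradient needed for $g^0$ is counted in epoch $0$.

The map $G$ is $4\kappa L$-Lipschitz on $\mathcal X$. Nonexpansiveness of the proximal map gives $\|G(\hat x(v))\|\le\rho\|v-\hat x(v)\|$. Therefore

$$\|G(x_\tau)\|\le\rho d_\tau+(\rho+4\kappa L)\theta r_\tau\le\rho d_\tau+\frac{\rho r_\tau}{2\omega},\qquad\|y_\tau-y^*(x_\tau)\|\le2\kappa\theta r_\tau\le\frac{r_\tau}{\sqrt D}.\tag{9}$$

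Let $Q_\rho(v)=\min_x\{Q(x)+\frac\rho2\|x-v\|^2\}\ge\inf Q$. Then $Q_\rho(v_0)-\inf Q\le\Delta+\Gamma/(2\rho)=5\Delta/4$. Use $\hat x(v_\tau)$ as a test point in $Q_\rho(v_{\tau+1})$. Since $\beta_\tau\le1$,

$$Q_\rho(v_{\tau+1})\le Q_\rho(v_\tau)-\rho\beta_\tau d_\tau\,(d_\tau/2-\theta r_\tau).\tag{10}$$

### C.3 Proof of Theorem 1(c)

Here $\rho=2L$, $\omega=2\sqrt\kappa$ and $r_\tau\le2\bar r=R/7$. By Lemma 6 and (9), every inner iterate of epoch $\tau$ is within $6r_{\tau+1}+r_\tau\le R$ of $y^*(x_\tau)$.

Suppose $\|G(x_\tau)\|>\epsilon$. Since $R\le\sqrt\kappa\,\epsilon/L$, (9) gives $d_\tau\ge\epsilon/(4L)$. Also $\theta r_\tau\le\epsilon/(84L)\le d_\tau/4$. By (10), the epoch lowers $Q_\rho$ by at least

$$\frac{\rho d_\tau}4\min\Big\{d_\tau,\frac{R}{28\sqrt\kappa}\Big\}\ge\frac{\epsilon R}{224\sqrt\kappa}.$$

So there are at most $280\sqrt\kappa\Delta/(\epsilon R)$ such epochs. Each lasts $O(D\sqrt\kappa\Lambda^2)$ rounds. ∎

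### C.4 Proof of Theorems 2(b) and 3(b)

Now $\beta_\tau=\beta$. Let $\|d\|$ and $\|r\|$ be the Euclidean norms of the sequences $(d_\tau)$ and $(r_\tau)$ over any finite initial range of epochs.

The recursion for $r_\tau$ gives $\|r\|\le2\omega\beta\|d\|$, so $\theta\|r\|\le\|d\|/3$. Summing (10) and applying Cauchy–Schwarz gives $\rho\beta\|d\|^2/6\le5\Delta/4$. Thus $\|d\|^2\le8\Delta/(\rho\beta)$. With (9), we obtain

$$\sum_\tau\|G(x_\tau)\|^2\le4\rho^2\|d\|^2\le64\,\Gamma/\beta,\qquad\sum_\tau r_\tau^2\le64\,\beta\Delta/\mu.$$

Each epoch lasts $O(D\sqrt\kappa\Lambda^2)$ rounds, which gives the bound on $\sum_t\mathsf O_t$.

In a query round of epoch $\tau$, Lemma 6 and (9) give $\mathsf I_t+\mathsf C_t=O(L^2(r_\tau^2+r_{\tau+1}^2))$. In each of the at most $2D$ averaging rounds that follow, $\mathsf I_t+\mathsf C_t\le L^2r_\tau^2/D$. Hence

$$\sum_t(\mathsf I_t+\mathsf C_t)=O\Big(\sqrt\kappa\Lambda^2L^2\sum_\tau r_\tau^2\Big)=O(\Lambda^2\beta\kappa^{3/2}L\Delta).$$

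This proves Theorem 2(b). With the value of $\beta$ in Theorem 3(b), both $\sqrt\kappa D\Gamma/\beta$ and $\beta\kappa^{3/2}L\Delta$ are at most $C^\star$, which proves Theorem 3(b). ∎
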